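# Integer Quanta for Deficit Round Robin under a Non-Convex Delay Bound: A Sharp Threshold at Load One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Deficit Round Robin (DRR) scheduler is configured by one integer quantum per flow. We maximize the sum of the quanta for leaky-bucket flows at a constant-rate server. Deadlines must be certified by the Tabatabaee–Le Boudec delay bound that assumes nothing about competing traffic. Mukherjee, Kuri and Singh treated a convex surrogate of this problem with real quanta and left integer guarantees open. We describe the original non-convex constraint set exactly and classify the integer problem by an explicit load $U$, which combines rates, bursts and deadlines. For $U\le 1/2$, an optimum can be found in polynomial time. Under any fixed load limit in $(1/2,1)$, feasibility can be decided and half of the optimum attained in polynomial time, and no larger constant fraction is possible unless P = NP. If only $U<1$ is assumed, feasibility is NP-complete even for two flows.

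## I. Introduction and Related Work

DRR [1] shares a link by visiting queues cyclically and crediting each with a fixed quantum. Large quanta make the server switch less often, but they lengthen the wait of every other queue. We consider $n$ leaky-bucket flows with deadlines at one constant-rate server, and seek the longest round for which all deadlines can be certified.

Boyer, Stea and Sofack [3] gave a rate-latency service curve for DRR. Tabatabaee and Le Boudec [4] found the largest strict service curve that holds without assumptions on competing traffic, together with the resulting delay bound. This is the bound used throughout this paper. Smaller bounds are available when competing flows are trusted to respect their envelopes [4], [5], and we do not treat those. Quantum assignment for avionics networks is studied in [6].

The closest work is that of Mukherjee, Kuri and Singh [2]. They replace the bound of [4] by a larger expression, prove that the resulting set of real quanta is convex, and maximize over it by a fixed-point iteration. They note that rounding may destroy the guarantee and leave this open. We answer their two questions for the original bound and for integer quanta:

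- **Existence:** when can one decide efficiently whether some integer quanta meet all deadlines?
- **Optimization:** what fraction of the longest feasible round can be reached in polynomial time?

The answers depend on the load $U$ defined in (5). Theorems 2–4 give the following classification, in which the negative statements assume P ≠ NP.

| Instances | Existence | Best polynomial-time ratio |
|---|---|---|
| $U\le 1/2$ | polynomial | $1$ (exact) |
| $U\le U_0$, for fixed $U_0\in(1/2,1)$ | polynomial | exactly $1/2$ |
| $U<1$, even with $n=2$ | NP-complete | none |

Theorem 1 also identifies the unique real optimum and gives a necessary and sufficient condition for its existence. For comparison, the convex program of [2] can lose a factor approaching two at arbitrarily small load. On other instances it keeps at most a fraction $1-U+o(1)$ of the integer optimum (Section V-C).

Several ingredients come from earlier work. Fixing the round length and minimizing each allocation separately is used in [2], and earlier by Wandeler and Thiele [7] for TDMA; see also [8]. Eisenbrand and Rothvoß [9] proved hardness for a related one-dimensional problem in response-time analysis. Our reductions use the prime encoding of Stockmeyer and Meyer [10], the idea of Ekberg and Yi [11] of expressing congruences by shifted staircase functions, and a theorem of Manders and Adleman [12]. The main new argument is a counting bound: few round lengths are nearly feasible and yet gain almost nothing from being halved.

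Section II gives the model, and Section III rewrites the delay constraint. Section IV describes the constraint set. Section V treats the integer problem, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

### A. System Setup

A server of rate $c$ carries $n\ge2$ flows. Flow $i$ has arrival curve $\alpha_i(t)=b_i+r_it$, with $b_i>0$ and $0<r_i<c$, and deadline $d_i$. All data are rational and written in binary. We write $\langle I\rangle$ for the input length.

### B. Scheduling

On visiting a non-empty queue $i$, DRR adds $q_i$ to its deficit and sends packets while the deficit covers them. An emptied queue loses its deficit. The deficit carried between visits is at most $L\ge0$. The *round length* is $\theta=\sum_iq_i$, and the *interference* seen by flow $i$ is $s_i=\theta-q_i$.

## III. Delay Bound Analysis and Optimization Problem

Put
$$\Psi_i(y)=y+(n-1)L+\Big(\Big\lfloor\frac{y+L}{q_i}\Big\rfloor+1\Big)s_i,\qquad \tau_i=\frac{q_i-((b_i+L)\bmod q_i)}{r_i}.$$
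By [4, Theorem 3], if the *rate condition* $r_i\le cq_i/\theta$ holds, the delay of flow $i$ is at most
$$D_i=\max\Big\{\frac{\Psi_i(b_i)}c,\ \frac{\Psi_i(\alpha_i(\tau_i))}c-\tau_i\Big\}.\tag{1}$$
Flow $i$ is *satisfied* if the rate condition holds and $D_i\le d_i$. A vector $q>0$ is *feasible* if it satisfies all flows. The rate condition is not imposed in [2], but it is a hypothesis of (1), so we keep it. Our problem is
$$\text{maximize }\sum_i q_i\quad\text{over feasible }q\in\mathbb Z_{>0}^n.\tag{2}$$

Define
$$B_i=b_i+L,\qquad C_i=cd_i-b_i-(n-1)L,\qquad \beta_i=\frac{r_i}{c-r_i}.$$
We assume $C_i>0$, since otherwise flow $i$ cannot be satisfied. We omit the index when a single flow is considered. For $0<s\le C$, let
$$\kappa(s)=\lfloor C/s\rfloor,\qquad e(s)=(B-\beta C+\beta s)^+,\qquad W(s)=\frac{e(s)}{\kappa(s)},\qquad X(s)=\beta s+W(s).$$

**Lemma 1 (Smallest quantum).** *A flow with quantum $x>0$ and interference $s>0$ is satisfied if and only if $s\le C$ and $x\ge X(s)$.*

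*Proof.* Let $k=\lfloor B/x\rfloor+1$, the least integer with $kx>B$. Then $r\tau=kx-B$ and $\alpha(\tau)+L=kx$. Substituting in (1), the flow is satisfied exactly when
$$x\ge\beta s,\qquad ks\le C,\qquad (k+1)s-(kx-B)/\beta\le C.\tag{3}$$
The third inequality says $k(x-\beta s)\ge B-\beta C+\beta s$. If (3) holds, then $\kappa(s)\ge k$ and $x-\beta s\ge0$, so $x\ge X(s)$.

Conversely, let $s\le C$ and $x\ge X(s)$, and write $\kappa=\kappa(s)$. Then $x\ge\beta s$ and $\kappa x\ge B+\beta((\kappa+1)s-C)>B$. Hence $k\le\kappa$ and $ks\le C$. If $k=\kappa$, the third inequality follows from $x\ge X(s)$. If $k<\kappa$, it follows from $(k+1)s\le C$ and $kx>B$. ∎

The modified constraint of [2] implies
$$s(1+B/x)\le C,\tag{4}$$
and is equivalent to (4) under the rate condition. Thus it amounts to replacing $\lfloor C/s\rfloor$ by $C/s-1$ in Lemma 1.

Finally, put $\lambda_i=\max\{\beta_i,B_i/C_i\}$ and define the *load* by
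$$U=\sum_iw_i,\qquad w_i=\frac{\lambda_i}{1+\lambda_i}=\max\Big\{\frac{r_i}c,\ \frac{b_i+L}{cd_i-(n-2)L}\Big\}.\tag{5}$$

**Remark 1.** We will specify instances by triples $(B_i,C_i,\beta_i)$. All positive rational triples with integer $B_i\ge3$ occur: take $c=L=1$, $b_i=B_i-1$, $r_i=\beta_i/(1+\beta_i)$ and $d_i=C_i+b_i+n-1$.

## IV. Properties of the Constraint Set

### A. The Smallest Quantum for a Given Round Length

Let $T(s)=s+X(s)$. For $\theta>0$ define
$$S(\theta)=\max\{s\in(0,C]:T(s)\le\theta\},\qquad m(\theta)=\theta-S(\theta),\qquad \Gamma(\theta)=\sum_im_i(\theta),$$
and set $S(0)=m(0)=0$.

**Lemma 2.** *For each flow:*

1. *$W$ is nondecreasing, and $\lambda s\le X(s)\le\lambda s(1+1/\kappa(s))$.*
2. *$S$ and $m$ are well defined, nondecreasing and 1-Lipschitz. Moreover, $0<2m(\theta/2)\le m(\theta)$ for $\theta>0$.*
3. *$m$ can be evaluated exactly at rational points in polynomial time. It has finitely many affine pieces on $[\theta_0,\infty)$ for each $\theta_0>0$.*

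*Proof.* See Appendix A. ∎

### B. Non-Emptiness and Shape of the Feasible Set

Call a positive integer *attainable* if it is the round length of a feasible integer vector.

**Theorem 1.**

1. *A vector $q>0$ with sum $\theta$ is feasible if and only if $q_i\ge m_i(\theta)$ for all $i$. Thus every non-empty slice of fixed round length is a simplex or a point. A positive integer $\theta$ is attainable if and only if*
$$\sum_i\lceil m_i(\theta)\rceil\le\theta.\tag{6}$$
2. *A feasible real vector exists if and only if either $U<1$, or $U=1$ and $B_i<\beta_iC_i$ for all $i$.*
3. *In that case, the real optimum is unique and equals $(m_i(\theta^*))_i$, where $\theta^*$ is the largest fixed point of $\Gamma$. Moreover, $\theta^*\le C_1+C_2$.*

*Proof.* By Lemma 1, flow $i$ is satisfied exactly when $s_i\le C_i$ and $T_i(s_i)\le\theta$. This means $q_i\ge m_i(\theta)$. When (6) holds, take $q_i=\lceil m_i(\theta)\rceil$ and give the surplus to any flow. This proves part 1.

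Feasibility gives $q_i\ge\lambda_is_i$, that is, $q_i\ge w_i\theta$. Hence $U\le1$. If $U<1$, take $q_i=\theta w_i/U$. The ratio $q_i/s_i$ is then a constant larger than $\lambda_i$, while $X_i(s)/s\to\lambda_i$ as $s\to0$. So $q$ is feasible for small $\theta$.

If $U=1$, feasibility forces $q_i=w_i\theta$ and $X_i(s_i)=\lambda_is_i$. When $B<\beta C$, this equality holds for all small $s$. When $B\ge\beta C$, it never holds, because $e(s)>(\lambda-\beta)C$. This proves part 2.

Every feasible vector has $\theta\le s_1+s_2\le C_1+C_2$. By continuity, the non-empty set $\{\theta>0:\Gamma(\theta)\le\theta\}$ has a largest element $\theta^*$, and $\Gamma(\theta^*)=\theta^*$. The slice at $\theta^*$ is therefore a single point. ∎

The real optimum can be found exactly, in finitely many steps, by scanning the affine pieces of $\Gamma$ downward from $C_1+C_2$.

## V. Optimization with Integer Quanta

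### A. The Two-Flow Case

Although (6) involves only one variable, it is hard to solve when the load may approach one.

**Theorem 2.** *Deciding whether (2) has a feasible solution is NP-complete, even when $n=2$ and $U<1$.*

*Proof.* See Appendix B. ∎

### B. The $n$-Flow Case

Let $H\ge1$ be the least power of two with $H\ge C_1+C_2$. The following algorithm has a parameter $g\in\{1,2\}$. A call Search$(t,h)$ is responsible for the integers in $(t-h,t]$, where $h$ is a power of two dividing $t$.

> **Algorithm 1.** Run Search$(H,H)$. Return the quanta given by Theorem 1 for the largest recorded round length. If nothing is recorded, report infeasibility.
>
> Search$(t,h)$:
> 1. If $h=1$, record $t$ if it is attainable, and return.
> 2. If $\Gamma(t-h)>t$, return.
> 3. If $t/g$ is attainable, record $t/g$ and return.
> 4. If $S_j(t-h)=S_j(t)$ for some $j$, find the largest attainable integer in $(t-h,t]$ by bisection, record it if it exists, and return.
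> 5. Call Search$(t-h/2,h/2)$ and Search$(t,h/2)$.

Bisection is valid in step 4. There $S_j$ is constant on the interval, so (6) becomes $\sum_{i\ne j}\lceil m_i(\theta)\rceil\le\lfloor S_j(t)\rfloor$, whose left side is nondecreasing in $\theta$.

**Theorem 3.** *Algorithm 1 correctly decides whether (2) is feasible. If it is, the algorithm returns feasible integer quanta whose sum is at least $1/g$ times the optimum. Its running time is*

1. *$\langle I\rangle^{O(1)}$ if $g=1$ and $U\le1/2$;*
2. *$2^{O(1/(1-U))}\langle I\rangle^{O(1)}$ if $g=2$ and $U<1$.*

*Proof.* See Appendix C. ∎

The idea behind part 2 is as follows. If two calls with the same $h$, at distance $\Delta$, both reach step 5, then $\Gamma$ grows by about $\Delta$ between them. The load accounts for only $U\Delta$. Flows whose staircase $\kappa$ has steps much shorter than $\Delta$ contribute little beyond their load. Flows with much longer steps also contribute little, since otherwise halving would have succeeded in step 3. So flows with steps comparable to $\Delta$ must carry a load of order $1-U$. This can happen at only $O(1/(1-U))$ dyadic scales.

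Both the load $1/2$ and the ratio $1/2$ are best possible.

**Theorem 4.** *Fix $U_0>1/2$ and $\delta>0$. Unless P = NP, no polynomial-time algorithm finds a feasible solution of (2) with value at least $1/2+\delta$ times the optimum on all feasible instances with $U\le U_0$.*

*Proof.* See Appendix D. ∎

**Remark 2.** With $g=1$, Algorithm 1 is exact at every load and takes time $H\langle I\rangle^{O(1)}$, since it makes fewer than $2H$ calls. Under the Strong Exponential Time Hypothesis [13], no exact algorithm takes time $H^{1-\eta}\langle I\rangle^{O(1)}$ for a fixed $\eta>0$. This is also proved in Appendix D.

### C. Comparison with the Convex Program

*Rounding can fail.* Let $c=100$, $L=1$, $b=(2,9)$, $r=(1,1)$ and $d=(0.33,0.13)$. Then $B=(3,10)$ and $C=(30,3)$. The optimum of [2] is $(1.5,10)$. Its floor $(1,10)$ has $D_1\ge0.43>d_1$. The optimum of (2) is $(3,15)$: this vector satisfies (3), and (3) forces $q_1\le3$ and then $2q_2\le30$.

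*Loss at small load.* For an integer $N\ge3$, take $(B_1,C_1)=(3,N+1)$, $(B_2,C_2)=(N,N^2)$ and $\beta_i=1/C_i$. The vector $(N^2,N+1)$ satisfies (3). In contrast, (4) forces $q_2\le N+1$ and $q_1\le N^2(N+1)/(2N+1)$. As $N\to\infty$, the load tends to zero and the convex program keeps at most $1/2+o(1)$ of the optimum.

*Loss at large load.* Fix integers $y>B\ge3$, and take $n$ identical flows with $C=(n-1)y$ and $\beta=1/C$. The quanta $q_i=y$ are feasible. The set defined by (4) is convex and symmetric, so its largest round length is $n(y-B)$. Since $U\to B/y$ as $n\to\infty$, the fraction kept is at most $1-U+o(1)$.

## VI. Conclusion

For the delay bound (1), optimal integer quanta can be computed in polynomial time up to load $1/2$. Under any larger fixed load limit below one, the best polynomial-time ratio is exactly $1/2$ unless P = NP. The returned quanta always meet every deadline. The constant in the exponent of Theorem 3 is large, and we have not optimized it. We leave open whether the dependence on $1/(1-U)$ can be made polynomial, and whether similar results hold for bounds that use the envelopes of competing flows.

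## Appendix

### A. Proof of Lemma 2

The function $e$ is continuous, nonnegative and nondecreasing, while $\kappa$ is left-continuous and nonincreasing. So $W$ is left-continuous and nondecreasing. Since $(B-\beta C)^+=(\lambda-\beta)C$ and $\kappa s\le C<(\kappa+1)s$, we have
$$(\lambda-\beta)\kappa s\le e(s)\le(\lambda-\beta)(\kappa+1)s+\beta s=(\lambda-\beta)\kappa s+\lambda s.$$
Dividing by $\kappa$ and adding $\beta s$ proves part 1.

The function $T$ is strictly increasing and left-continuous, with $T(0+)=0$. Hence $S$ is well defined and nondecreasing. If $s=S(\theta+a)>a\ge0$, then $T(s-a)\le T(s)-a\le\theta$. So $S(\theta+a)\le S(\theta)+a$, which is also trivially true when $s\le a$. Thus both $S$ and $m$ are nondecreasing and 1-Lipschitz. Also $m(\theta)\ge X(S(\theta))>0$.

From $\kappa(s/2)\ge2\kappa(s)$ and $e(s/2)\le e(s)$ we get $T(s/2)\le T(s)/2$. Hence $S(\theta/2)\ge S(\theta)/2$, which completes part 2.

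To evaluate $S(\theta)$, find by bisection the least $k\ge1$ with $T(C/k)\le\theta$. By part 1, $k\le\lceil(1+2\lambda)C/\theta\rceil$. If $k=1$, then $S(\theta)=C$. Otherwise, $S(\theta)$ is the larger of $C/k$ and the real root of $(1+\beta)s+(B-\beta C+\beta s)^+/(k-1)=\theta$. The left side is a maximum of two increasing affine functions. Only finitely many $k$ occur for $\theta\ge\theta_0$. ∎

### B. Proof of Theorem 2

The problem is in NP because feasible vectors have sum at most $C_1+C_2$. By [12], the following problem is NP-complete: given integers $\gamma\ge1$ and $0\le\alpha<\mu$, decide whether $\mu$ divides $x^2+\alpha$ for some integer $1\le x\le\gamma$.

Given such an input, put
$$R=2\gamma^3,\quad M=2R,\quad\omega=2\gamma,\quad z_0=M\mu,\quad z_1=z_0+1,\quad z_2=z_0+\gamma,\quad Z=M(z_0^2+\alpha).$$
Define two flows by
$$B_1=\omega Z+M(z_0-\gamma)-1,\qquad C_1=Z+R,\qquad\beta_1=1/C_1,$$
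$$B_2=3,\qquad\beta_2=\frac{z_1}{\omega z_1+1},\qquad C_2=\omega z_2+1+\frac3{\beta_2}.$$

**Step 1: The first flow.** For positive integer quanta, flow 1 is satisfied exactly when some integer $k$ obeys
$$kq_1\ge B_1+1,\qquad kq_2\le C_1.\tag{7}$$
Necessity follows from (3). For sufficiency, take the least $k$ with $kq_1>B_1$, which also obeys (7). Then $\beta_1q_2\le1\le q_1$ and $(k+1)q_2-(kq_1-B_1)/\beta_1\le2C_1-C_1$, so (3) holds.

Since $B_1+1-\omega C_1=M(z_0-2\gamma)>0$, condition (7) forces $q_1>\omega q_2$. We may therefore write $q=(\omega z+v,z)$ with an integer $v\ge1$.

**Step 2: The second flow.** Its rate condition is equivalent to $z\ge vz_1$. This gives $z>3$, so (3) applies with $k=1$. The inequality $q_1\le C_2=\omega(z_2+3)+1+3/z_1$ gives $z\le z_2+3<2z_1$. Hence $v=1$. The third inequality of (3) now reads
$$\omega(z-z_2)\le z/z_1-1.$$
The right side lies in $[0,1)$, so this is equivalent to $z\le z_2$. Conversely, $v=1$ and $z_1\le z\le z_2$ give all three inequalities.

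The feasible vectors are therefore those $q=(\omega z+1,z)$, with $z=z_0+x$ and $1\le x\le\gamma$, for which (7) has an integer solution.

**Step 3: The congruence.** For such a vector put
$$f=M(z_0-x)+\frac{x^2+\alpha}\mu.$$
Then $zf=Z+x(x^2+\alpha)/\mu$. Since $(x^2+\alpha)/\mu\le2\gamma^2$, we have $Z\le zf\le Z+R$ and $M(z_0-\gamma)\le f\le Mz_0$. Using $q_1f=\omega zf+f$ and $\omega R+M\gamma=\omega M$, we obtain
$$C_1-R\le q_2f\le C_1,\qquad B_1+1\le q_1f\le B_1+1+\omega M.\tag{8}$$

If $\mu$ divides $x^2+\alpha$, then $k=f$ solves (7). Conversely, if $k$ solves (7), then (8) gives $k-f\le R/z$ and $f-k\le\omega M/q_1$. Thus $|k-f|<M/z<1/\mu$. As $\mu f$ is an integer, $k=f$, and $\mu$ divides $x^2+\alpha$.

**Step 4: The load.** We have $\lambda_1=B_1/C_1$ and $\lambda_2=\beta_2$. Taking $x=1$ in (8) gives $(B_1+1)/C_1\le(\omega z_1+1)/z_1=1/\beta_2$. So $\lambda_1\lambda_2<1$, which is equivalent to $U<1$. ∎

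### C. Proof of Theorem 3

**Step 1: Correctness.** Only attainable values are recorded. Let $\theta$ be the optimum, and follow the calls whose intervals contain it. None stops at step 2, because $\Gamma(t-h)\le\Gamma(\theta)\le\theta\le t$. The last of them records either $\theta$ or $t/g\ge\theta/g$.

Each call does polynomial work, so it remains to count the calls that reach step 5. Fix one of the $\log_2H$ values $h\ge2$. Say that $t$ *splits* if Search$(t,h)$ reaches step 5.

**Step 2: Estimates at a splitting point.** Suppose $t$ splits, and let $s=S(t)$ for any one flow. Since step 4 did not apply, $s>S(t-h)$. Hence
$$t-h<T(s)\le t,\qquad 0\le m(t)-X(s)<h.\tag{9}$$
For $a\in[0,1]$ we have $m(t)-at=(1-a)m(t)-as$. Taking $a=\rho:=\beta/(1+\beta)\le w$ gives
$$0\le m(t)-\rho t-(1-\rho)W(s)\le h.\tag{10}$$
Taking $a=w$, and using Lemma 2 and $\kappa(s)\ge C/(2s)$, gives
$$0\le m(t)-wt\le 2ws^2/C+h.\tag{11}$$

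**Step 3: The case $g=1$, $U\le1/2$.** The bound $X(s)\le2\lambda s$ is equivalent to $X(s)\le\frac{2w}{1+w}T(s)$. By concavity,
$$\sum_i\frac{2w_i}{1+w_i}\le\frac{2U}{1+U/n}\le\frac{2n}{2n+1}.$$
A splitting $t$ is not attainable, so (6) and (9) give
$$t<\Gamma(t)+n\le\frac{2n}{2n+1}\,t+2nh.$$
Thus $t/h<2n(2n+1)$. Only $O(n^2)$ values split for each $h$, which proves part 1.

**Step 4: What failure of halving implies.** From now on let $g=2$ and $\varepsilon=1-U>0$. Put $E=2nh$, and for each flow put $F=(1+\beta)E$.

If $t$ splits, then $\Gamma(t-h)\le t$ and $\Gamma(t/2)>t/2-n$. By Lemma 2,
$$t-nh<2\Gamma(t/2)\le\Gamma(t)\le t+nh.\tag{12}$$
The terms $m_i(t)-2m_i(t/2)=2S_i(t/2)-S_i(t)$ are nonnegative, and by (12) their sum is less than $E$. So each flow has $S(t/2)<(s+E)/2$, where $s=S(t)$.

If $s\ge E$, then $(s+E)/2\le C$, and therefore $T((s+E)/2)>t/2\ge T(s)/2$. Since $T(s)=(1+\beta)s+W(s)$, this yields
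$$W(s)\le2W\big((s+E)/2\big)+F\qquad\text{whenever }s\ge E.\tag{13}$$

For a given flow, call an interval $(C/(k+1),C/k]$ *critical* if $W$ takes on it both a value at most $F$ and a value greater than $F$. By monotonicity, each flow has at most one critical interval. Call a splitting $t$ *exceptional* if, for some flow, $s=S(t)$ lies in the critical interval at distance less than $E$ from its right end $z$. Otherwise call it *regular*.

In the exceptional case, $0\le T(z)-T(s)\le(1+2\beta)E\le2E/\varepsilon$, because $1+\beta=1/(1-\rho)\le1/\varepsilon$. By (9), $t$ lies in $[T(z)-2E/\varepsilon,\,T(z)+h]$. As $t$ is a multiple of $h$, there are $O(n^2/\varepsilon)$ exceptional values in all.

**Step 5: Flows with long steps.** Let $t<t'$ be regular, with $\Delta=t'-t\ge E$. For one flow, write $s=S(t)$ and $s'=S(t')$. We claim that
$$s'^2/C\ge6\Delta\quad\Longrightarrow\quad W(s')-W(s)\le2F.\tag{14}$$

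Put $u=s'+E$ and $k=\kappa(s)$. The hypothesis and $s'\le C$ give $s'\ge6\Delta$. Since $0\le s'-s\le\Delta$, we have $s\ge5s'/6\ge5\Delta$, so (13) applies at both points. Also $u-s\le2\Delta$, whence
$$\frac u2\le s,\qquad\frac Cs-\frac Cu\le\frac{2\Delta C}{(5/6)s'^2}\le\frac25.$$
In particular, $e(u/2)\le e(s)$ and $\kappa(u/2)\ge2k-1$.

*Case 1: $u\le C/k$.* Then $\kappa(u/2)\ge2k$, so $2W(u/2)\le W(s)$. Inequality (13) at $t'$ gives $W(s')-W(s)\le F$.

*Case 2: $s'>C/k$.* Then $k\ge2$ and $W(s')\ge e(s)/(k-1)$. By convexity of $1/y$,
$$2W(u/2)\le\frac{e(s)}{k-1/2}\le\frac12\Big(\frac{e(s)}{k-1}+\frac{e(s)}k\Big)\le\frac{W(s')+W(s)}2.$$
Inequality (13) at $t'$ gives $W(s')-W(s)\le2F$.

*Case 3: $s'\le C/k<u$.* Now $\kappa(s')=k$, and $W(s')-W(s)\le\beta(s'-s)/k$. This is at most $F$ if $s'-s<E$. Otherwise $\sigma=(s+E)/2\le C/(2k)$, and (13) at $t$ gives
$$\frac{e(s)-e(\sigma)}k\le F.$$
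If $e(\sigma)>0$, then $e(s)-e(\sigma)=\beta(s-E)/2\ge\beta\Delta$, so $W(s')-W(s)\le F$. If $e(\sigma)=0$, then $W(s)\le F$. Since $t'$ is regular and $C/k-s'<E$, the interval containing $s$ and $s'$ is not critical. Hence $W(s')\le F$. This proves (14).

**Step 6: The remaining flows must supply the growth.** Suppose in addition that $\Delta\ge\Delta_0:=8nE/\varepsilon$. A flow covered by (14) has $m(t')-m(t)\le w\Delta+2E+h$, by (10) and $(1-\rho)F=E$. Every other flow has $m(t')-m(t)\le w\Delta+2ws'^2/C+h$, by (11).

On the other hand, (12) gives $\Gamma(t')-\Gamma(t)\ge\Delta-E$. Summing over the flows and using $(3n+1)E\le\varepsilon\Delta/2$, we obtain
$$\sum_{i:\ s_i'^2/C_i<6\Delta}w_i\frac{s_i'^2}{C_i}\ \ge\ \frac{\varepsilon\Delta}4.\tag{15}$$

**Step 7: Counting.** Apart from $t=h$, every splitting value lies in one of at most $\log_2H$ ranges $(\Theta,2\Theta]$, where $\Theta\ge h$ is a power of two. Fix such a range. There (9) gives $\Theta<T_i(S_i(t))\le2\Theta$. Since $(1+\lambda)s\le T(s)\le2(1+\lambda)s$,
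$$p_i\le\frac{S_i(t)^2}{C_i}\le16p_i,\qquad\text{where }p_i=\frac{\Theta^2}{4(1+\lambda_i)^2C_i}.$$
For $l\in\mathbb Z$ define
$$\varphi(l)=2^{-l}\sum_{i:\ p_i<12\cdot2^l}w_ip_i.$$
Summing a geometric series for each $i$ gives $\sum_l\varphi(l)\le24U\le24$.

If two regular values in the range have distance $\Delta\in[2^l,2^{l+1})$ with $\Delta\ge\Delta_0$, then (15) gives $\varphi(l)\ge\varepsilon/64$. At most $1536/\varepsilon$ integers $l$ have this property.

A finite set of reals whose positive differences meet at most $J$ intervals $[2^l,2^{l+1})$ has at most $2^J$ elements. To see this, cut the set at the midpoint of its extreme points. Neither half has a difference in the dyadic interval containing the original diameter, so induction on $J$ applies.

Consequently, a maximal $\Delta_0$-separated set of regular values in the range has at most $2^{1536/\varepsilon}$ elements. Every regular value in the range is a multiple of $h$ within $\Delta_0=16n^2h/\varepsilon$ of one of them. Adding the exceptional values and summing over ranges and over $h$, the number of calls is
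$$O\big(n^2\varepsilon^{-1}2^{1536/\varepsilon}(1+\log H)^2\big).$$
This proves part 2. ∎

### D. Proof of Theorem 4 and Remark 2

Take a 3-CNF formula with $\ell\ge3$ clauses. By repeating clauses, we may assume that $\ell$ exceeds any given constant. Assign the first primes to the variables, and let $N$ be their product. An integer $y$ encodes the assignment in which a variable is true exactly when its prime divides $y$.

Let $p_j$ be the product of the primes occurring in clause $j$. Let $A_j\subseteq\{0,\dots,p_j-1\}$ be the set of residues that falsify that clause. Write $\nu(y)$ for the number of clauses falsified by $y$.

**Step 1: The flows.** Put $\Theta=2\ell^2N$. For each $j$ and each $a\in\{0,\dots,p_j-1\}$, let
$$P=\ell p_j,\qquad o=\ell\,(a-\mathbf 1[a\in A_j]),$$
and create a flow with
$$B=\Theta/P,\qquad C=2(P-1)B+2o,\qquad\beta=\frac1{2(P-1)}.$$
The instance has polynomial size. Each $B$ is an integer with $B\ge2\ell$, and $-\ell\le o<P\le\ell N$.

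It follows that $C\ge(2P-3)B$, so $w\le1/(2P-2)$. The numbers $1/P$ sum to one over all flows. Hence $U\le\ell/(2\ell-2)$, which is at most $U_0$ for large $\ell$.

**Step 2: The smallest quanta.** For $C/2<s\le C$, we have $\kappa(s)=1$ and $e(s)=\beta(s-2o)>0$. Therefore
$$X(s)=\frac{s-o}{P-1}=\frac{T(s)-o}P.$$
On this interval, $T$ increases continuously from the limit $\Theta+o$ to
$$T(C)=2\Theta+\frac{2P-1}{P-1}\,o\ge2\Theta-3\ell.$$
Beyond $T(C)$, the function $m$ has slope one. So for all flows and all $\theta>\Theta+\ell N$,
$$m(\theta)\ge\frac{\theta-o}P,\quad\text{with equality if }\theta\le2\Theta-3\ell.\tag{16}$$

**Step 3: Rounding counts falsified clauses.** Let $y=\lceil\theta/\ell\rceil$. Then $\lceil(\theta-o)/P\rceil=\lceil(y-o/\ell)/p_j\rceil$. We use the identity $\sum_{a=0}^{p-1}\lceil(y-a)/p\rceil=y$. Replacing $a$ by $a-1$ raises its term by one if $y\equiv a\pmod p$, and otherwise leaves it unchanged. Hence
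$$\sum_{\text{flows}}\Big\lceil\frac{\theta-o}P\Big\rceil=\ell y+\nu(y).\tag{17}$$

**Step 4: The gap.** If the formula is unsatisfiable, (17) exceeds $\theta$. By (6) and (16), no integer above $\Theta+\ell N=(2\ell+1)\ell N$ is attainable.

If the formula is satisfiable, then $\nu(y)=0$ for some $y\in((4\ell-4)N,(4\ell-3)N]$, by the Chinese remainder theorem. The value $\theta=\ell y$ lies in the range of equality in (16), so it is attainable. The optimum therefore exceeds $(4\ell-4)\ell N$.

For large $\ell$ we have $(2\ell+1)/(4\ell-4)<1/2+\delta$. An algorithm with ratio $1/2+\delta$ would then decide satisfiability. This proves Theorem 4. ∎

*Proof of Remark 2.* The hypothesis asserts that for each $\eta'>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be solved in time $2^{(1-\eta')v}v^{O(1)}$.

Split the variables of a $k$-CNF formula into a fixed number $z$ of blocks, each of size at most $\lceil v/z\rceil$. By Bertrand's postulate, the blocks can be given distinct primes between $2^{\lceil v/z\rceil}$ and $2^{\lceil v/z\rceil+z}$. Map the residues modulo each prime onto the assignments of its block. Let $p_j$ be the product of the primes of the blocks that meet clause $j$.

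Steps 1–4 apply unchanged, with $\ell=O(v^k)$, $H\le2^vv^{O(1)}$ and $\langle I\rangle\le2^{kv/z}v^{O(1)}$. An exact algorithm with running time $H^{1-\eta}\langle I\rangle^a$, where $0<\eta<1$ and $a\ge1$, would solve $k$-SAT in time $2^{(1-\eta+ak/z)v}v^{O(1)}$. Taking $z\ge2ak/\eta$ for each $k$ contradicts the hypothesis. ∎
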